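# Deciding Convergence of Three-Time-Scale CVaR Policy Gradient Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## References Cited

1. M. Ghavamzadeh and Y. Chow. Selecting digital advertising recommendation policies in light of risk and expected return. US Patent 10,311,467 B2, 2019.
2. Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. arXiv:1406.3339.
3. Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. arXiv:1512.01629.
4. J. Platt and A. Barr. Constrained differential optimization. NIPS, 1987.
5. D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.
6. J. Chae, K. Kim, and D. Kim. Two-timescale extragradient for finding local minimax points. arXiv:2305.16242.
7. M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788.
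8. Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms. ICML, 2021.
9. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
10. C. Papadimitriou and N. Vishnoi. On the computational complexity of limit cycles in dynamical systems. ITCS, 2016.
11. J. Fearnley and R. Savani. The complexity of the simplex method. STOC, 2015.
12. V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. COLT, 2019.
13. G. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. EC, 2023.
14. G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. Mathematical Programming, 2023.
15. R. Keyes and R. Landauer. Minimal energy dissipation in logic. IBM Journal of Research and Development, 1970.
16. L. Marino. General theory of metastable operation. IEEE Transactions on Computers, 1981.
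17. S. Mannor and J. Tsitsiklis. Mean-variance optimization in Markov decision processes. ICML, 2011.
18. R. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. Journal of Banking and Finance, 2002.
19. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In Optimizing Methods in Statistics, 1971.

## ABSTRACT

The policy gradient algorithm of Ghavamzadeh and Chow seeks minimum expected cost under a conditional-value-at-risk (CVaR) constraint. It is stated to converge almost surely to a local saddle point. We show that deciding whether it converges is PSPACE-hard.

The hard instances have fixed horizon, polynomially bounded data, and one box-constrained logit per decision state. All their Karush–Kuhn–Tucker (KKT) points are globally optimal and have multiplier zero. On one kind of instance, the algorithm converges almost surely to an optimum from every initialization. On the other kind, from a specified initialization and with positive probability, it runs a Boolean computation forever and stays away from every optimum. Both statements hold for every step-size schedule that the original theorem allows.

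The construction also gives instances where convergence is almost sure but, for the published schedule with a shifted starting index, can take doubly exponentially many iterations.

## BACKGROUND

### 1. Technical Field

This disclosure concerns risk-constrained reinforcement learning in Markov decision processes (MDPs). In particular, it concerns limits on convergence guarantees for Lagrangian policy gradient methods.

### 2. Background and Relevant Art

The algorithm of [1, 2] updates a value-at-risk estimate quickly, a policy more slowly, and a Lagrange multiplier most slowly. Theorem 1 of [1] asserts almost sure convergence to a local saddle point when the multiplier lies below its cap. Theorem 7 of [3] asserts almost sure convergence to a locally optimal policy under bounded horizon, smoothness, and strict feasibility.

Lagrangian methods are known to oscillate around solutions where a constraint binds [4, 5]. Time-scale separation need not stabilize a degenerate solution [6], and periodic forcing can destabilize a regular one [7]. Limit cycles also occur for specially constructed min-max objectives [8, 9]. These results leave open whether the guarantee of [1] could be restored by excluding bad solutions, or whether its range of validity has a simple description.

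The closest complexity results concern limit cycles of general dynamical systems [10], policy iteration [11], online gradient descent on a supplied data sequence [12], and replicator dynamics [13]. The last three follow a deterministic trajectory from a given point. Here the reduction must control a noisy algorithm from every starting point, with one constraint and no control over the step sizes. The known time lower bound for softmax policy gradient [14] relies on a growing effective horizon, whereas our horizon is fixed.

Several ingredients are borrowed. Clocked bistable potentials are a classical model of logic [15]. Master–slave registers and watchdog timers are standard circuit devices, and metastability is a known obstacle to continuous implementations of logic [16]. Encoding choices in accumulated cost is familiar from MDP hardness proofs such as [17].

## BRIEF SUMMARY

We compile a Boolean network into an MDP on which the unmodified algorithm iterates that network. The policy stores the current word, and each swing of the multiplier advances it by one step. A slow timer sends the algorithm to an optimum if the computation halts or becomes stuck between Boolean values.

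Theorem 1 shows that, almost surely, every run on this MDP either converges to an optimum or eventually follows a nonhalting orbit of the network. Theorem 2 deduces PSPACE-hardness, and Theorem 3 gives the time lower bound.

Thus the convergence statements of [1, 3] fail even when some risk-neutral optimum is strictly feasible and every KKT point is globally optimal. Unless NP = PSPACE, no condition with efficiently checkable certificates characterizes the instances on which convergence holds.

## DETAILED DESCRIPTION

Fix rational $\alpha,\gamma\in(0,1)$, and put $\delta=1-\alpha$ and $\sigma(t)=1/(1+e^{-t})$. Fix any nondegenerate interval $I=[\theta_-,\theta_+]$ for which $\sigma_\pm=\sigma(\theta_\pm)$ are rational.

An *instance* consists of a finite episodic MDP with rational data and a risk tolerance $\beta$. Chance states have one action. Each decision state $j$ has two actions and its own parameter $\theta_j\in I$, and chooses action 1 with probability $\sigma(\theta_j)$. The parameter set $\Theta$ is the product of these intervals. We use the coordinates

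$$u_j=U(\theta_j)=\frac{\sigma(\theta_j)-\sigma_-}{\sigma_+-\sigma_-}\in[0,1].$$

Choose a rational $m\in(0,1]$ with $m\le U'(t)U'(t')\le1/m$ on $I^2$.

A *network* is a map $F:\{0,1\}^n\to\{0,1\}^n$ in which each output bit depends on at most two input bits. A word $z$ is *live* if $z_1=0$.

### CVaR Optimization Problem

Let $D$ be the discounted cost of an episode, and define

$$V(\theta)=\mathbb E_\theta D,\qquad H(\theta,\nu)=\nu+\delta^{-1}\mathbb E_\theta(D-\nu)^+.$$

By [18], $\mathrm{CVaR}_\alpha(\theta)=\min_\nu H(\theta,\nu)$. The problem is to minimize $V$ over $\Theta$ subject to $\mathrm{CVaR}_\alpha\le\beta$. Its Lagrangian is $L=V+\lambda(H-\beta)$.

For a network $F$, we use $4n+5$ policy coordinates:

- a clock $(p,q)$;
- registers $X=(x_k,x'_k)_{k\le n}$ and $Y=(y_k,y'_k)_{k\le n}$;
- a timer $s$;
- a halting switch $(e,f)$.

Put $d(u,u')=u+u'-2uu'$. This is at least each of $\min(u,1-u)$, $\min(u',1-u')$, and $|u-u'|$. Hence $d(u,u')<c\le1/4$ places both arguments within $c$ of the same bit.

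Let $\widetilde F_k$ be the bi-affine extension of the $k$th output function. It reads its first argument from the $x$ coordinates and its second from the $x'$ coordinates. Define

$$
\begin{aligned}
W={}&(1-p)\sum_k\big[16n\,d(x_k,x'_k)+(y_k+y'_k)(1-2\widetilde F_k)\big]\\
&+p\sum_k\big[16n\,d(y_k,y'_k)+(x_k+x'_k)(1-2y_k)\big],\\
Z={}&x_1+d(p,q)+\sum_k\big[d(x_k,x'_k)+d(y_k,y'_k)\big].
\end{aligned}
$$

At $p=0$, descent on $W$ preserves a word in $X$ and writes its image into $Y$. At $p=1$, it copies $Y$ to $X$. The quantity $Z$ detects halting and non-Boolean values.

Set

$$\chi=\frac{m^2}{20000},\qquad t_1=\frac\chi{20},\qquad \epsilon=\frac{m^2t_1^2}{1000},\qquad \eta=\frac1{C_0n^2},\qquad t_0=\frac{4\eta^{3/2}}m.$$

Here $C_0$ is a sufficiently large integer depending only on $I$. Constants in $O(\cdot)$ depend only on $I$, and not on $n$ or $C_0$. With $\bar u$ the average of the $4n+1$ register and timer coordinates, define

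$$g=2-p-q-2pq-ef(5-\bar u)+\eta W+\eta^2s(1-3Z/\chi)+\eta^3(e+f)(1-2s).\tag{1}$$

**Proposition 1.** From $F$ one can construct in polynomial time an instance $\mathcal M_F$ of horizon at most 30 such that

$$V=V^*+\omega(p+q),\qquad \mathrm{CVaR}_\alpha=H(\theta,0)=\beta+\omega g,\tag{2}$$

where $V^*$ is the optimal value and $\omega>0$. All data, including $\omega$, have numerators and denominators bounded by a polynomial in $n$. For every policy,

$$\mathbb P_\theta(D<0)\le\alpha/2,\qquad \mathbb P_\theta(D>0)\le\delta/2.\tag{3}$$

**Proof.** Divide the coordinates into nine layers, in the order

$$\{p\},\ \{q\},\ \{x_k\},\ \{x'_k\},\ \{y_k\},\ \{y'_k\},\ \{s\},\ \{e\},\ \{f\}.$$

Every monomial of $g$ uses at most one coordinate from each layer. Let $n_\ell$ be the size of layer $\ell$, and put $R=(4n)^9$ and $r=\min(\alpha,\delta)/2$.

With probability $1-r$, the episode ends immediately at zero cost. Otherwise it traverses the layers. In layer $\ell$:

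1. A uniform index $j\in\{0,\dots,n_\ell-1\}$ is drawn, and the corresponding decision state chooses an action $A$.
2. If $\ell\le2$, the episode ends with probability $1/2$, at additional cost $-R-c_\ell(1-A)$. The numbers $c_\ell>0$ are chosen below.
3. If the episode continues, a Binomial$(3,1/2)$ variable $B$ is drawn conditional on having parity $A$. The cost is $(4j+B)(4n)^{\ell-1}$.

Condition on completing all layers, and let $S\in\{0,\dots,R-1\}$ be the accumulated cost. The layers are independent. For either action, $\mathbb EB=3/2$ and $\mathbb EB^2=3$. Therefore $\mathbb ES$ and $\mathbb ES^2$ do not depend on the policy.

The base-$4n$ digits of $S$ determine all indices and actions. In $g$, replace the selected coordinate of layer $\ell$ by $n_\ell(A-\sigma_-)/(\sigma_+-\sigma_-)$ and the unselected ones by zero. This defines a function $h(S)$ with $\mathbb Eh(S)=g(u)$. Set $h=0$ at unattainable integers, and let $M=1+\lceil4\max|h|\rceil$.

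Finish with an independent cost $-K$, where

$$\mathbb P(K=k)=\frac1{2R}\left(1+\frac{\Delta^2h(k)}M\right),\qquad 1\le k\le R-2,$$

and $\Delta^2h(k)=h(k+1)-2h(k)+h(k-1)$. These probabilities are nonnegative and sum to less than one. Give the remaining mass to $K=0$. We have

$$
\begin{aligned}
\sum_{k=1}^{R-2}(S-k)^+&=S(S-1)/2,\\
\sum_{k=1}^{R-2}\Delta^2h(k)(S-k)^+&=h(S)-h(0)-S\,(h(1)-h(0)).
\end{aligned}
$$

Consequently $\mathbb E(S-K)^+=\text{constant}+g/(2RM)$.

Episodes ended in item 2 have negative cost. Thus $H(\theta,0)=\beta+\omega g$ for a constant $\beta$, with $\omega=r/(8\delta RM)$. We take this $\beta$ as the tolerance. The atom at zero gives (3), so $\nu=0$ minimizes $H(\theta,\cdot)$.

Only item 2 makes the mean depend on the policy. Taking $c_\ell=2^\ell\omega/(r(\sigma_+-\sigma_-))$ gives $V=\text{constant}+\omega(p+q)$. The constant is $V^*$, because $p=q=0$ and $e=f=1$ give $g<0$. This also shows that $\beta>0$.

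Each layer takes three steps, and the beginning and end take three more. Every nonterminal state has a fixed depth, so dividing its cost by the corresponding power of $\gamma$ accounts for discounting. The values of $h$ are polynomially bounded and have a polynomially bounded common denominator. The size assertions follow. ∎

### Calculating the Gradients

Call $\varphi_j=-\partial_{u_j}(p+q+\lambda g)$ the *force* on coordinate $j$. By (2),

$$-\partial_{\theta_j}L(\theta,0,\lambda)=\omega U'(\theta_j)\varphi_j.$$

The system is *running* if $\max(e,f)<t_0$, in which case $ef=O(\eta^3)$. We use the bounds $|W|,|\partial_pW|\le36n^2$, $Z\le2n+2$, and $|\partial_jZ|\le2$. For register coordinates, $|\partial_jW|\le20n$.

**Gradient with regard to the clock.** Everywhere,

$$\varphi_p=\lambda(1+2q+\epsilon_p)-1,\qquad |\epsilon_p|\le\epsilon,\tag{4}$$

and likewise with $p,q$ exchanged. This gives the *rest property*. Both clock forces are negative if $p,q\le1/10$ and $\lambda\le3/5$. Both are positive if $p,q\ge9/10$ and $\lambda\ge2/5$.

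**Gradient with regard to the multiplier.** While running, $|g-(2-p-q-2pq)|\le\epsilon$. Hence

$$p+q\le\tfrac12\ \Rightarrow\ g\ge\tfrac12,\qquad p,q\ge\tfrac34\ \Rightarrow\ g\le-\tfrac12.\tag{5}$$

Call a policy *bad* if $V\ge V^*+\omega/2$ or $\mathrm{CVaR}_\alpha\ge\beta+\omega/2$. By (2) and (5), every running policy is bad.

**Gradient with regard to the registers.** A register *holds* $z$ if each coordinate is within $1/5$ of its bit in $z$. It is *pulled to* $z$ if each coordinate has force at least $\lambda\eta/8$ toward that bit. While running:

- **(a)** If $X$ holds $z$ and $p\le3/4$, then $X$ is pulled to $z$.
- **(b)** If $X$ holds $z$, and either $p\le\eta$ or $Y$ holds $F(z)$, then $Y$ is pulled to $F(z)$.
- **(c)** If $Y$ holds $z$ and $p\ge1/4$, then $Y$ is pulled to $z$.
- **(d)** If $Y$ holds $z$, and either $p\ge1-\eta$ or $X$ holds $z$, then $X$ is pulled to $z$.

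Indeed, $\varphi_j=\lambda\eta(-\partial_jW+O(\eta))$. For a register holding a word, its $16n\,d$ term contributes at least $9.6n$ toward the held bit. The other term in the same bracket contributes at most $4n$ in magnitude. In case (a), the directed component of $-\partial_jW$ is therefore at least $5(1-p)-p\ge1/2$. Case (c) is symmetric.

If $X$ holds $z$, then $|\widetilde F_k-F_k(z)|\le9/25$. The directed component in (b) is at least $\frac7{25}(1-p)-20np$ under the first alternative, and $\frac7{25}(1-p)+5p$ under the second. Each bound is at least $1/4$ in its case. For (d), exchange $p$ with $1-p$ and replace $7/25$ by $3/5$.

**Gradient with regard to the timer and switch.** While running,

$$\varphi_s=\lambda\eta^2\big(3Z/\chi-1+O(\eta)\big).\tag{6}$$

Everywhere,

$$\varphi_e=\lambda\big(f(5-\bar u)+\eta^3(2s-1)\big),\tag{7}$$

and likewise with $e,f$ exchanged. If $e,f\ge1/2$, the term $ef\bar u$ makes every register and timer force at most $-\lambda/(40n)$.

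**Proposition 2.** Every KKT point of $\mathcal M_F$ has multiplier zero and is globally optimal. Every locally optimal policy is globally optimal.

**Proof.** At a KKT point, a positive force requires $u_j=1$, and a negative force requires $u_j=0$.

Suppose $\lambda>0$, so that $g=0$. If $\max(e,f)>\eta^3$, then (7) forces $e=f=1$ and hence $g<0$. Otherwise the system is running, and (5) implies $d(p,q)\ge\chi$. Equation (6) then forces $s=1$, and (7) forces $e=1$, a contradiction.

Thus $\lambda=0$, which forces $p=q=0$ and $V=V^*$.

Finally, $g=0$ implies that $p$ or $q$ is below 1, and increasing that coordinate decreases $g$ to first order. This constraint qualification makes every local optimum a KKT point. ∎

### Optimization Algorithm

Algorithm 1 of [1] draws $N$ independent episodes from $\theta_i$ at iteration $i$. Writing $\widehat{\mathbb E}$ for their average, its updates are

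$$
\begin{aligned}
\nu_{i+1}&=\Gamma_\nu\big[\nu_i-\zeta_3(i)\lambda_i\big(1-\delta^{-1}\widehat{\mathbb E}\mathbf1\{D\ge\nu_i\}\big)\big],\\
\theta_{i+1}&=\Gamma_\theta\big[\theta_i-\zeta_2(i)\widehat{\mathbb E}\big\{\nabla\log\mathbb P_{\theta_i}(\xi)\,\big(D+\lambda_i\delta^{-1}(D-\nu_i)^+\big)\big\}\big],\\
\lambda_{i+1}&=\Gamma_\lambda\big[\lambda_i+\zeta_1(i)\big(\nu_i-\beta+\delta^{-1}\widehat{\mathbb E}(D-\nu_i)^+\big)\big].
\end{aligned}
$$

Here $\xi$ denotes an episode. The projections are onto $[-C_{\max}/(1-\gamma),C_{\max}/(1-\gamma)]$, $\Theta$, and $[0,\lambda_{\max}]$, where $C_{\max}$ is the largest absolute cost.

We allow any $N\ge1$, any finite $\lambda_{\max}\ge2$, and any starting index $i_0$. The deterministic positive step sizes need only be *admissible* in the sense of Assumption 3 of [1]:

$$\sum_i\zeta_k(i)=\infty,\quad \sum_i\zeta_k(i)^2<\infty\quad(k=1,2,3),\qquad \zeta_1=o(\zeta_2),\quad \zeta_2=o(\zeta_3).$$

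The instances satisfy the smoothness, bounded-horizon, and strict-feasibility assumptions of [3]. For the irreducibility and aperiodicity assumption of [1], delete unreachable states and let the terminal state return to the start with probability $1/2$. This does not change the episodes.

The *zero start* is $u=0$, $\nu=0$, $\lambda=0$. A *tick* is an iteration at which $\lambda\ge1/2$ for the first time since it was last at most $2/5$. Its *reading* is the word obtained by rounding $(x_1,\dots,x_n)$.

### Convergence of the Policy Gradient Algorithm

**Theorem 1.** Run the algorithm on $\mathcal M_F$ with any admissible schedule.

**(A)** From every initialization, almost surely one of the following holds:

1. $(\theta_i,\lambda_i)\to(\theta^*,0)$ for a globally optimal policy $\theta^*$.
2. Neither $\theta_i$ nor $\lambda_i$ converges, and all but finitely many policies are bad. There are infinitely many ticks, and their readings are eventually $z,F(z),F^2(z),\dots$, all of them live.

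**(B)** Suppose $F^k(0)$ is live for $0\le k\le K$. From the zero start, with positive probability, the first $K+1$ readings are $0,F(0),\dots,F^K(0)$ and all policies up to then are bad. The value $K=\infty$ is allowed. The probability tends to one as $i_0\to\infty$.

The proof uses four further propositions. Put $a_i=\omega\zeta_2(i)$ and $b_i=\omega\zeta_1(i)$. The *duration* of an interval of iterations is $\sum a_i$, and its *load* is $\sum a_i\lambda_i$.

Call a run *$\rho$-quiet after $i_1$* if the following hold whenever $i_1\le k\le l$, with sums over $k\le i<l$.

**(Q1)** For any $c_i\ge0$, if $\varphi_j\ge c_i$ throughout $[k,l)$, then

$$u_j(l)\ge\min\Big\{1,\ u_j(k)+m\sum a_ic_i\Big\}-\rho.$$

If $\varphi_j\ge-c_i$ throughout, then $u_j(l)\ge u_j(k)-m^{-1}\sum a_ic_i-\rho$. Both statements also hold for $(1-u_j,-\varphi_j)$.

**(Q2)** If $g\ge1/2$ throughout, then $\lambda_l\ge\min\{\lambda_{\max},\lambda_k+\frac14\sum b_i\}-\rho$. If $g\le-1/2$ throughout, then $\lambda_l\le\max\{0,\lambda_k-\frac14\sum b_i\}+\rho$.

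**(Q3)** $a_k\lambda_{\max}\le\rho$ and $|\lambda_{k+1}-\lambda_k|\le\rho a_k$.

**Proposition 3.** The policy update has the form

$$\theta_{i+1,j}=\Gamma_I\big[\theta_{i,j}+a_iU'(\theta_{i,j})\varphi_j+E_{i,j}\big],\tag{8}$$

where $\sum_iE_{i,j}$ converges almost surely. Almost every run of infinite total load is eventually $\rho$-quiet for every $\rho>0$.

There is also a number $C$, polynomially bounded in $n$, $1/\rho$, and $\lambda_{\max}$, with the following property. Suppose $\zeta_1\le\zeta_2/C$ and $\zeta_2\le\min(\zeta_3,1/C)$ from $i_1$ onward. From any state with $\nu_{i_1}=0$, the probability of not being $\rho$-quiet after $i_1$ is at most $C\sum_{i\ge i_1}\zeta_3(i)^2$.

**Proof.** Let $\mathcal F_i$ be the history before iteration $i$. The mean unprojected increment of $\nu_i$ is $-\zeta_3(i)\lambda_i(\mathbb P_{\theta_i}(D<\nu_i)-\alpha)/\delta$. By (3),

$$\mathbb E[\nu_{i+1}^2\mid\mathcal F_i]\le\nu_i^2-c\,\zeta_3(i)\lambda_i|\nu_i|+C'\zeta_3(i)^2,\tag{9}$$

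with $c=\min(1,\alpha/\delta)$ and $C'=(\lambda_{\max}/\delta)^2$.

We use the following case of [19]. If nonnegative adapted variables satisfy $\mathbb E[T_{i+1}\mid\mathcal F_i]\le T_i-A_i+B_i$, with $\sum B_i<\infty$, then almost surely $T_i$ converges and $\sum A_i<\infty$. Thus $|\nu_i|$ converges and $\sum\zeta_3(i)\lambda_i|\nu_i|<\infty$. Since $\zeta_2=o(\zeta_3)$, infinite load implies $\nu_i\to0$.

The error $E_{i,j}$ is a martingale difference bounded by a constant times $\zeta_2(i)$, plus a bias bounded by a constant times $\zeta_2(i)\lambda_i|\nu_i|$. Both series converge. The unprojected multiplier increment is $b_ig$, plus a martingale difference with convergent sum, plus

$$\zeta_1(i)\big(H(\theta_i,\nu_i)-H(\theta_i,0)\big)\in[0,\ \zeta_1(i)|\nu_i|/\delta].\tag{10}$$

For any recursion $w_{i+1}=\Gamma_{[w_-,w_+]}(w_i+\Delta_i)$, considering the last visit to $w_+$ gives

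$$w_l\ge\min\Big\{w_k+\sum_{i=k}^{l-1}\Delta_i,\ \min_{k<k'\le l}\Big(w_++\sum_{i=k'}^{l-1}\Delta_i\Big)\Big\}.\tag{11}$$

This inequality and its mirror image imply (Q1) and (Q2) once $|\nu_i|$ and all remaining partial sums of errors are small enough. Condition (Q3) follows from bounded increments, $\zeta_2\to0$, and $\zeta_1=o(\zeta_2)$.

For the last assertion, put $\Sigma=\sum_{i\ge i_1}\zeta_3(i)^2$. Starting from $\nu=0$, (9) gives

$$\mathbb E\sum_{i\ge i_1}\zeta_3(i)\lambda_i|\nu_i|\le C'\Sigma/c,\qquad \mathbb P\Big(\sup_{i\ge i_1}\nu_i^2\ge t\Big)\le C'\Sigma/t.$$

Apply Markov's inequality to the biases and Kolmogorov's maximal inequality to the martingales. By Proposition 1, all increment bounds and inverse thresholds involved are polynomially bounded. ∎

In Propositions 4–6, the run is $\rho$-quiet with $\rho=\eta^4$. We repeatedly apply (Q1) up to a first exit time. In particular, coordinates near a corner whose forces point toward it cannot retreat by more than $\rho$.

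**Proposition 4.** Let $t_0\le t\le1$. Suppose two coordinates satisfy, on an interval,

$$\varphi_u\ge k_i(u'-\epsilon'),\qquad \varphi_{u'}\ge k_i(u-\epsilon'),$$

where $0\le k_i\le\lambda_{\max}$ and $0\le\epsilon'\le m^2t^2/16$. Suppose initially $\max(u,u')\ge t$. Then neither falls by more than $t/2$ between any two iterations of the interval. Both are at least $1-\rho$ whenever the accumulated sum $\sum a_ik_i$ is at least $9/(mt)$. The same holds for the reflected coordinates.

**Proof.** Assume initially $u'\ge t$. Until the sum first reaches $4/(mt)$, (Q1) bounds every fall by $t/4+O(\rho)\le t/3$. Hence $\varphi_u\ge k_it/4$ during this period, and at its end $u\ge1-\rho$.

Afterward, both forces are at least $k_it/4$ as long as both coordinates are at least $t/2$. Neither can then fall by more than $\rho$, so this condition persists. A further sum of $4/(mt)$ brings $u'$ to at least $1-\rho$. ∎

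The next two propositions describe the run for as long as it remains running. The stated events occur in finite time unless running ends first.

**Proposition 5.** Let $(t,\kappa)$ be $(1/4,\chi)$ or $(t_1,\epsilon)$.

If $p,q\le\kappa$, there is a first later iteration with $\max(p,q)\ge t$. It begins an *upward flip* of load $O(1)$, ending with $p,q\ge1-\rho$. During the flip, $\lambda>9/10$ and $p$ never falls by more than $t/2$.

If $p,q\ge1-\kappa$, there is a first later iteration with $\min(p,q)\le1-t$. It begins a *downward flip* of load $O(1)$, ending with $p,q\le\rho$. During the flip, $\lambda<2/5$ and $p$ never rises by more than $t/2$.

**Proof.** Both choices satisfy $\epsilon\le\kappa\le m^2t^2/1000$.

In the first case, $g\ge1/2$ while $\max(p,q)<t$. If this lasted forever, (Q2) would give $\lambda\ge\lambda_{\max}-\rho$ eventually, and (4) would drive $p$ above $t$. So the exit occurs.

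Both forces are negative when $\lambda\le1-4\kappa$ and $p,q\le\kappa+\rho$. The multiplier must therefore exceed $1-4\kappa$ before the exit. By (Q2) and (Q3), it is at least $1-5\kappa$ for duration $\kappa/(2\rho)$ after the exit. During that time,

$$\varphi_p\ge\lambda(q-7\kappa),\qquad \varphi_q\ge\lambda(p-7\kappa).$$

Proposition 4 completes the flip in duration and load $O(1)$.

In the second case, $g\le-1/2$ until the exit. Without an exit, $\lambda\le\rho$ eventually, and (4) drives $p$ down, a contradiction. Both forces are positive when $\lambda\ge1/3+\kappa$ and $p,q\ge1-\kappa-\rho$. Thus $\lambda\le1/3+2\kappa$ for duration $\kappa/(2\rho)$ after the exit. This gives $-\varphi_p\ge\frac12(1-q-14\kappa)$, and symmetrically for $q$. Apply Proposition 4 to $(1-p,1-q)$. ∎

A *checkpoint for $z$* is an iteration with $|\lambda-1/2|\le1/100$, with $p,q\le2\rho$, and with every coordinate of $X$ within $1/8$ of its bit in $z$.

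**Proposition 6.** After a checkpoint for $z$, the next tick occurs and is a checkpoint for $F(z)$. The intervening *round* consists of three active stages, each of load $O(1/\eta)$ and each followed by a waiting stage.

In the waiting stages, $Z\le x_1+\chi/8$, and $X$ is within $O(\rho)$ of $z$, $F(z)$, and $F(z)$, respectively. The first and last waiting stages each have load at least $0.03/\rho$.

**Proof.** *First active stage.* For load $O(1/\eta)$, (Q3) keeps $\lambda$ in $[2/5,3/5]$, so the rest property keeps $p,q\le3\rho$. By (a) and (b), this is long enough to bring $X$ within $\rho$ of $z$ and $Y$ within $\rho$ of $F(z)$.

*First waiting stage.* Wait until $\max(p,q)\ge t_1$. Both registers are preserved by (a) and (b). By Proposition 5, $\lambda$ rises from at most $3/5$ to above $9/10$. Condition (Q3) gives the load bound.

*Second active stage.* The clock flips upward. Until $p$ first exceeds $3/4$, (a) and (b) preserve both registers. Afterward $p\ge1/4$, so (c) preserves $Y$. Following the flip, the rest property keeps $p,q\ge1-2\rho$ for a further load $O(1/\eta)$. During it, (d) brings $X$ within $\rho$ of $F(z)$.

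*Second waiting stage.* Wait until $\min(p,q)\le1-t_1$. Both registers are preserved by (c) and (d).

*Third active stage.* The clock flips downward. Both registers are preserved until $p$ first falls below $1/4$. Afterward $p\le3/4$, so (a) preserves $X$. Following the flip, $p,q\le2\rho$ until $\lambda$ reaches $1/2$, which happens by (Q2). Climbing from $2/5$ to $1/2$ takes load at least $0.04/\rho-O(1)$. Within the first $O(1/\eta)$ of load after the flip, (b) brings $Y$ within $\rho$ of $F^2(z)$.

*Third waiting stage.* Wait for the remainder of that climb. Its end is a checkpoint for $F(z)$.

In each waiting stage, $Z-x_1\le2t_1+O(n\rho)\le\chi/8$. There is no earlier tick in the round: $\lambda>2/5$ through the second active stage, and it cannot rise by more than $\rho$ in the second waiting stage. ∎

**Proof of Theorem 1.** Steps 1–4 prove (A), and Step 5 proves (B).

**Step 1 (Finite total load).** Suppose $\sum a_i\lambda_i<\infty$. Every force other than the clock forces is bounded by a constant times $\lambda_i$. The corresponding unprojected increments in (8) have convergent sums. By (11) and its mirror image, those coordinates converge.

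The clock forces differ from $-1$ by at most a constant times $\lambda_i$, so $p,q\to0$. Since $|\lambda_{i+1}-\lambda_i|=o(a_i)$, finite load also implies $\lambda_i\to0$.

If the limiting policy had $g>0$, the nonnegativity in (10) and $\sum b_i=\infty$ would imply $\lambda_i\to\lambda_{\max}$. The limit is therefore feasible, and alternative 1 holds.

For Steps 2–4, assume infinite load. By Proposition 3, we may choose $i_1$ after which the run is $\eta^4$-quiet.

**Step 2 (The switch fires).** Suppose $\max(e,f)\ge t_0$ at some iteration after $i_1$. By (7), Proposition 4 applies with $k_i=\lambda_i$ and $\epsilon'=\eta^3$. Hence eventually $e,f\ge1-\rho$.

All forces other than the clock forces now have fixed signs and magnitudes at least $\lambda/(40n)$, and $g\le-1/2$. The run is eventually quiet at every positive level. Conditions (Q1) and (Q2) therefore give $e,f\to1$, convergence of the registers and timer to zero, and $\lambda_i\to0$. By (4), $p,q\to0$. Alternative 1 holds again.

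**Step 3 (Reaching a checkpoint).** In the remaining case, the system is running forever after $i_1$. We claim:

> There is $T=O(\eta^{-3})$ such that every later interval of load at least $T$ contains an iteration with $Z<\chi$.

Indeed, if $Z\ge\chi$ throughout, (6) gives $\varphi_s\ge\lambda\eta^2$. After load $1/(m\eta^2)$, the timer stays above $1-\rho$. Then (7) gives $\varphi_e\ge\lambda\eta^3/2$. A further load $2/(m\eta^3)$ ends running, which proves the claim.

Since total load is infinite, at some iteration $p$ and $q$ are within $\chi$ of the same bit. Apply Proposition 5 with $(1/4,\chi)$ once or twice, finishing with a downward flip. The clock then rests below $2\rho$ while $\lambda$ climbs to $1/2$.

Within a further load $T$, there is an iteration with $Z<\chi$. By (Q3), $\lambda$ has moved by only $O(\rho T)=O(\eta)$. This iteration is a checkpoint for some word $z$.

**Step 4 (Following a live orbit).** By Proposition 6, subsequent ticks read $F(z),F^2(z),\dots$. If any of these words had first bit 1, then $Z\ge x_1\ge\chi$ throughout the next first waiting stage. That stage has load at least $0.03/\rho>T$, contradicting Step 3.

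Every round contains both flips, so neither the policy nor the multiplier converges. Every running policy is bad. Thus alternative 2 holds.

**Step 5 (A live computation is not interrupted).** Suppose the run is $\eta^4$-quiet from the zero start. It begins as a round does just after the downward flip: the clock rests, $X$ keeps the word $0$, $Y$ is written, and $\lambda$ climbs to $1/2$. This gives a checkpoint for $0$, provided running continues.

Consider this initial period and any subsequent round between live words. In each active stage, (6) gives $\varphi_s\le O(n\eta^2)\lambda$, so $s$ rises by $O(n\eta)$. In each waiting stage, $Z\le\chi/6$, so $\varphi_s\le-\lambda\eta^2/4$. The last waiting stage returns $s$ to at most $\rho$.

Inductively, $s=O(n\eta)\le1/4$ for as long as the system is running. By (7), $\varphi_e\le\lambda(5f-\eta^3/2)$, and symmetrically for $f$. Thus $e,f\le\rho<t_0$ up to and including any proposed first non-running iteration. No such iteration occurs during the first $K$ rounds. The required readings follow from Proposition 6.

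By Proposition 3, the probability of being quiet from the start tends to one as $i_0\to\infty$.

For an arbitrary $i_0$, suppose all $N$ episodes of an iteration end immediately. They contain no decision, so $\theta$ does not change. At the zero start, $\nu$ and $\lambda$ do not change either, because $\lambda=0$ and $\beta>0$. With positive probability this repeats until any prescribed index $i_1$. Choose $i_1$ so that the subsequent run is quiet with probability at least $1/2$. ∎

**Remark 1.** Step 4 of the proof in [1] treats the local minimizer reached by the policy as a Lipschitz function of $\lambda$. Here the policy at $\lambda=1/2$ depends on the history, and can store $n$ bits of it. Already for $n=1$ and $F\equiv0$, Theorem 1(B) gives runs whose policies have no locally optimal accumulation point. Raising $\lambda_{\max}$ does not remove them.

### Decision Problem

**Theorem 2.** Fix $\alpha,\gamma,I$ as above, $N\ge1$, $\lambda_{\max}\ge2$, and any admissible schedule. It is PSPACE-hard to distinguish the following cases:

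- From every initialization, the algorithm converges almost surely to a globally optimal policy.
- From the zero start, with positive probability, the policy does not converge and every iterate is bad.

This holds for the instances $\mathcal M_F$, even with numbers written in unary.

**Proof.** Take a deterministic polynomial-space decider and an input. Encode its configurations by $k$ bits, so that it halts in fewer than $2^k$ steps. Let halting and invalid configurations remain fixed.

Define a map $G$ on triples consisting of a flag, a configuration, and a $k$-bit counter. Normally, $G$ clears the flag, advances the configuration, and increments the counter. When the counter wraps around, $G$ sets the flag exactly when the configuration is accepting, and restores the initial configuration.

If the machine accepts, every orbit raises the flag by its second wraparound. If it rejects, the orbit of the initial triple $w$, with flag and counter zero, never raises it.

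Compute $G$ by a polynomial-size layered circuit of fan-in at most two and depth $\tau$. Identify its output layer with its input layer, and update all gates simultaneously. This defines a network whose input layer at time $t+\tau$ is $G$ of its input layer at time $t$. Make the flag of that layer the first bit. In the accepting case, every orbit of the network contains a word that is not live.

Initialize each internal layer with its values on input $w$, and the input layer with $w$. The input layer then always lies on the orbit of $w$. Complement coordinates so that this initial network state becomes $0$. The flag is not complemented. In the rejecting case, the entire orbit of $0$ is therefore live.

Theorem 1(A) handles acceptance, and Theorem 1(B) handles rejection. Proposition 1 gives the size bound. ∎

### Counting Problem

The stopping experiment in [1] uses

$$\zeta_1(i)=2/i,\qquad \zeta_2(i)=0.1/i^{0.9},\qquad \zeta_3(i)=0.1/i^{0.85}.\tag{12}$$

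**Theorem 3.** Fix $N\ge1$ and $\lambda_{\max}\ge2$, and use (12). For each sufficiently large $k$, there is an instance $\mathcal M_F$ on which the algorithm converges almost surely to an optimum from every initialization. Its size and $1/\omega$ are polynomial in $k$. Nevertheless, from the zero start at a polynomially bounded index $i_0$, with probability at least $0.99$ the first

$$\exp\big(2^k/\operatorname{poly}(k)\big)$$

policies are all bad.

**Proof.** Apply the preceding network construction to a $k$-bit counter that raises its flag on wraparound. Every orbit raises the flag, so Theorem 1(A) gives convergence. The zero orbit stays live for at least $2^k-1$ steps.

For (12), the step sizes, their relevant ratios, and the tail sum in Proposition 3 all decay polynomially. A polynomially bounded $i_0$ therefore makes the run $\eta^4$-quiet with probability at least $0.99$. By Step 5, it then completes $2^k-1$ rounds using only bad policies.

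In each round, the multiplier travels at least $1/2$. In iteration $i$, it travels at most $\operatorname{poly}(k)/i$. If these rounds take $J$ iterations, then

$$\frac{2^k-1}{2}\le\operatorname{poly}(k)\sum_{i=i_0}^{i_0+J-1}\frac1i\le\operatorname{poly}(k)(1+\log J).$$

The bound follows. ∎

**Remark 2.** The policies here see the current state but not the accumulated cost, as in Algorithm 1 of [1]. The results do not cover variants that add accumulated cost to the state. Theorem 2 establishes hardness only, and we give no upper bound for the general decision problem.

## CLAIMS

For the algorithm of [1] with box-constrained tabular logistic policies and $\lambda_{\max}\ge2$, the following have been proved.

1. Under every admissible schedule, it can iterate any nonhalting Boolean-network computation forever, with positive probability from the zero start. This happens on a fixed-horizon MDP whose KKT points are all globally optimal.
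2. Deciding whether it converges almost surely from every initialization is PSPACE-hard, even on those MDPs.
3. Under schedule (12) with a polynomially shifted starting index, instances of size polynomial in $k$ can require $\exp(2^k/\operatorname{poly}(k))$ iterations to reach inverse-polynomial accuracy, although convergence is almost sure.
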